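# Upper-Confidence-Bound Optimization of a Continuous Cost on Compact Sets: A Short Proof of Consistency and Related Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cho and Yang proposed a stochastic optimization method that minimizes a penalized sample mean on half of the data, bounds the expected cost of the minimizer with the other half, and switches to the minimax decision if that decision has a better bound. They showed that the resulting decision and bound are almost surely consistent when the samples are i.i.d., the feasible set and the support are compact, and the cost is continuous. We give a short, self-contained proof under the same assumptions. A single chain of inequalities controls the decision and the bound together, so neither a convergence theorem for sample average approximation nor a separate analysis of the switch is needed. We also prove the method's finite-sample guarantee and distributional robustness directly. The former needs one correction: its strict inequality is an equality at decisions whose cost is constant.**

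## I. Introduction

Consider the stochastic program

$$\mu^*:=\min_{x\in\mathcal X}\mu(x),\qquad \mu(x):=\mathbb E_{\xi\sim\mathbb P}[f(x,\xi)],\tag{1}$$

where the distribution $\mathbb P$ is known only through samples. A data-driven method returns a decision and a bound on its expected cost. One would like the bound to hold with a prescribed confidence at every sample size, and both outputs to become optimal in the limit.

The sample average approximation (SAA) has a well-developed consistency theory [2], [3], but its optimal value is not a confidence bound. Distributionally robust optimization can supply both properties if its ambiguity set is calibrated, for example through the Wasserstein metric [4] or a goodness-of-fit test [5].

Cho and Yang [1] obtain both properties from sample splitting and an upper confidence bound (UCB). In related work, Liu, Gao, and Hu [6] minimize a bootstrap UCB and establish consistency for convex costs, with an asymptotic coverage guarantee.

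The main theorem of [1] is its consistency result, Theorem 2. The proof there imports three results from [2]: a uniform law of large numbers, the continuity of $\mu$, and a convergence theorem for SAA values and solutions. It then transfers the convergence to the second half of the sample and appeals to a reduction that removes the minimax decision. The other two theorems of [1] rest on a subgaussian tail bound [7] and a Wasserstein reformulation theorem [4].

Our proof works with the final output of the method instead. Whichever decision is selected, the reported bound is either its UCB or its worst-case cost. Neither can lie much below its true expected cost, and this observation closes the argument.

The tools are classical. The tail bound is Hoeffding's [8], and we use the tilting proof found in [9]. Finite covers in consistency proofs go back at least to Wald [10] and Jennrich [11]. Comparing an empirical minimizer with a true one is the Vapnik–Chervonenkis argument presented in [12, Ch. 8]. Moving mass to bound a worst-case expectation from below is also standard; see [13, Prop. 6.17]. What we add is an arrangement of these tools that removes the intermediate results.

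For i.i.d. samples and a continuous cost on compact sets, the contributions are as follows:

- We prove the consistency theorem of [1] in full, with Markov's inequality and the first Borel–Cantelli lemma as the only probabilistic theorems used.
- We prove the finite-sample guarantee, corrected for constant costs, and the distributional robustness results without the theorems imported in [1].

Section II recalls the method. Section III contains the proofs, with theorems and corollaries numbered as in [1]. Section IV compares them with the existing ones, and Section V concludes.

## II. The Method

The following assumption, which is the setting of [1], holds throughout.

*Assumption 1:* The set $\mathcal X\subset\mathbb R^n$ and the support $\Xi\subset\mathbb R^m$ of $\mathbb P$ are nonempty and compact, and $f:\mathcal X\times\Xi\to\mathbb R$ is continuous. The samples $\xi_1,\xi_2,\ldots$ are i.i.d. with law $\mathbb P$.

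Let $u(x)$ and $l(x)$ be the maximum and minimum of $f(x,\cdot)$ on $\Xi$, and let $D:=u-l$. Fix $\gamma\in(0,1)$. Given $N\ge2$ samples, put

$$M:=\lfloor N/2\rfloor,\qquad c_M:=\sqrt{\frac1{2M}\log\frac1{1-\gamma}}.$$

For the two halves $k=1,2$, define

$$\hat\mu_M^{(k)}(x):=\frac1M\sum_{i=1}^M f(x,\xi_{(k-1)M+i}),\qquad \overline\mu_M^{(k)}(x):=\hat\mu_M^{(k)}(x)+c_MD(x).$$

If $g$ is any of $\mu$, $\hat\mu_M^{(k)}$, $u$, and $l$, then

$$|g(x)-g(z)|\le\rho(x,z):=\max_{\xi\in\Xi}|f(x,\xi)-f(z,\xi)|.\tag{2}$$

Since $f$ is uniformly continuous, $\rho(x,z)\to0$ uniformly as $\|x-z\|_2\to0$. Thus all these functions are continuous, and the minima in (1) and below are attained.

Let $y_M$ minimize $\overline\mu_M^{(1)}$ over $\mathcal X$; this point is written $x_M^{(1)*}$ in [1]. As is implicit there, $y_M$ is chosen as a measurable function of the first half of the sample. Let $x^{\mathrm r}$ be a fixed minimizer of $u$, which we call the minimax decision. The method returns

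$$(x_N^*,\overline\mu_N^*):=\begin{cases}\big(y_M,\ \overline\mu_M^{(2)}(y_M)\big)&\text{if }\overline\mu_M^{(2)}(y_M)\le u(x^{\mathrm r}),\\[2pt] \big(x^{\mathrm r},\ u(x^{\mathrm r})\big)&\text{otherwise.}\end{cases}\tag{3}$$

In both cases,

$$\min\big\{\overline\mu_M^{(2)}(x_N^*),\,u(x_N^*)\big\}\ \le\ \overline\mu_N^*\ \le\ \overline\mu_M^{(2)}(y_M).\tag{4}$$

## III. Theoretical Properties

### A. Finite-Sample Performance Guarantee

One estimate serves both this subsection and the next.

*Lemma 1 (Hoeffding):* Let $Y_1,\ldots,Y_M$ be i.i.d. with values in an interval of length $L>0$, and let $\bar Y$ be their average. For $r\ge0$, each of the events $\{\mathbb EY_1-\bar Y\ge rL\}$ and $\{\bar Y-\mathbb EY_1\ge rL\}$ has probability at most $e^{-2Mr^2}$.

*Proof:* Let $V_i:=\pm(Y_i-\mathbb EY_i)/L$, with the same sign for all $i$, and let $\psi(t):=\log\mathbb Ee^{tV_1}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(t)$ is the variance of $V_1$ under the probability measure with density $e^{tV_1-\psi(t)}$. Since $V_1$ stays within $1/2$ of a constant, $\psi''\le1/4$. Hence $\psi(t)\le t^2/8$. Markov's inequality with $t=4r$ gives

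$$\Pr\Big[\sum_{i=1}^M V_i\ge Mr\Big]\le e^{M(\psi(t)-tr)}\le e^{-2Mr^2}.\qquad\blacksquare$$

*Theorem 1:* Let Assumption 1 hold and fix $x\in\mathcal X$. If $D(x)>0$, then $\Pr[\mu(x)<\overline\mu_M^{(2)}(x)]\ge\gamma$. If $D(x)=0$, then $\mu(x)=\overline\mu_M^{(2)}(x)$.

*Proof:* For the first claim, apply Lemma 1 with $L=D(x)$ and $r=c_M$, noting that $e^{-2Mc_M^2}=1-\gamma$. In the second, $f(x,\cdot)$ is constant. ∎

*Corollary 1 (Finite-sample performance guarantee):* Let Assumption 1 hold and let $N\ge2$. With probability at least $\gamma$, we have $\mu(x_N^*)\le\overline\mu_N^*$, with strict inequality unless $D(x_N^*)=0$.

*Proof:* The point $y_M$ is independent of the second half of the sample. Conditioning on the first half, we see from Theorem 1 that the first pair in (3) has the stated property with probability at least $\gamma$.

The second pair always has it. Indeed, $\mu(x^{\mathrm r})\le u(x^{\mathrm r})$. If $D(x^{\mathrm r})>0$, then $f(x^{\mathrm r},\cdot)<u(x^{\mathrm r})$ on a nonempty relatively open subset of the support. This subset has positive probability, so the inequality is strict. ∎

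In [1], both inequalities are stated as strict without exception. That version fails for $f\equiv0$. More generally, (3) gives $\mu(x_N^*)=\overline\mu_N^*$ whenever $D(x_N^*)=0$, so the exception is necessary. When $D>0$ on $\mathcal X$, our statements coincide with those of [1].

### B. Asymptotic Consistency

We now prove the main theorem. Let $\mathcal M^*$ be the set of minimizers of (1), and let $d(x,\mathcal M^*)$ be the Euclidean distance from $x$ to that set.

*Theorem 2 (Asymptotic consistency):* Under Assumption 1, almost surely,

$$\overline\mu_N^*\to\mu^*\quad\text{and}\quad d(x_N^*,\mathcal M^*)\to0\qquad\text{as }N\to\infty.$$

*Proof:* Fix $\varepsilon>0$ and $L>\max_{\mathcal X}D$. By compactness, there is a finite set $Z\subset\mathcal X$ such that every $x\in\mathcal X$ has $\rho(x,z)\le\varepsilon/4$ for some $z\in Z$. By Lemma 1, the condition

$$|\hat\mu_M^{(k)}(z)-\mu(z)|\le\varepsilon/4\qquad\forall z\in Z,\ k=1,2\tag{5}$$

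fails with probability at most $4|Z|e^{-M\varepsilon^2/(8L^2)}$. These probabilities are summable, so almost surely (5) holds for all large $M$. Also, $c_ML\le\varepsilon/4$ for large $M$. Passing from $x$ to $z$ and back by (2), we obtain

$$|\overline\mu_M^{(k)}(x)-\mu(x)|\le c_ML+2\rho(x,z)+\varepsilon/4\le\varepsilon\qquad\forall x\in\mathcal X,\ k=1,2.\tag{6}$$

Take any $x^*\in\mathcal M^*$. Then

$$\begin{aligned}\mu^*-\varepsilon\ \le\ \mu(x_N^*)-\varepsilon\ &\le\ \overline\mu_N^*\ \le\ \overline\mu_M^{(2)}(y_M)\\ &\le\ \overline\mu_M^{(1)}(y_M)+2\varepsilon\ \le\ \overline\mu_M^{(1)}(x^*)+2\varepsilon\ \le\ \mu^*+3\varepsilon.\end{aligned}\tag{7}$$

The second and third inequalities follow from (4), since $\overline\mu_M^{(2)}\ge\mu-\varepsilon$ and $u\ge\mu$. The fourth and sixth follow from (6), and the fifth holds because $y_M$ minimizes $\overline\mu_M^{(1)}$.

Letting $\varepsilon$ run through $1,1/2,1/3,\ldots$ shows that, almost surely, both $\overline\mu_N^*$ and $\mu(x_N^*)$ tend to $\mu^*$. Since $\mu$ is continuous, every cluster point of $(x_N^*)$ then lies in $\mathcal M^*$. As $\mathcal X$ is compact, $d(x_N^*,\mathcal M^*)\to0$. ∎

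Theorem 2 can also be read independently of Section III-A. The ordinary strong law at the finitely many points of $Z$ yields (5) for $k=1$. The identity $\hat\mu_M^{(2)}=2\hat\mu_{2M}^{(1)}-\hat\mu_M^{(1)}$ then yields it for $k=2$.

### C. Distributional Robustness

Fix $x\in\mathcal X$, and let $\mathbb Q_M(x)$ be the empirical distribution of the costs $f(x,\xi_{M+1}),\ldots,f(x,\xi_{2M})$. The 1-Wasserstein distance between two distributions on $[l(x),u(x)]$ is the infimum of $\mathbb E|Y-Y'|$ over all their couplings $(Y,Y')$. Let $\mathcal Q_{M,\theta}(x)$ be the set of distributions on this interval within distance $\theta$ of $\mathbb Q_M(x)$, and define

$$h_{M,\theta}(x):=\sup_{\mathbb Q\in\mathcal Q_{M,\theta}(x)}\mathbb E_{Y\sim\mathbb Q}[Y].$$

*Theorem 3:* Under Assumption 1, for all $x\in\mathcal X$ and $\theta\ge0$, the supremum is attained and

$$h_{M,\theta}(x)=\min\{\hat\mu_M^{(2)}(x)+\theta,\ u(x)\}.$$

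In particular, for $\theta=c_MD(x)$ it equals $\min\{\overline\mu_M^{(2)}(x),u(x)\}$.

*Proof:* The bound "$\le$" holds because $Y\le u(x)$ and $\mathbb EY-\mathbb EY'\le\mathbb E|Y-Y'|$ for every coupling.

Conversely, let $a:=u(x)-\hat\mu_M^{(2)}(x)\ge0$, and choose $t\in[0,1]$ with $ta=\min\{\theta,a\}$. Draw a point from $\mathbb Q_M(x)$ and, independently with probability $t$, move it to $u(x)$. The expected distance moved and the increase in the mean both equal $ta\le\theta$. The resulting distribution therefore lies in $\mathcal Q_{M,\theta}(x)$ and attains the bound. ∎

*Corollary 2 (Distributional robustness):* Under Assumption 1, every distribution in $\mathcal Q_{M,\theta}(x_N^*)$ with $\theta=c_MD(x_N^*)$ has mean at most $\overline\mu_N^*$.

*Proof:* Combine Theorem 3 with the left inequality in (4). ∎

## IV. Comparison With Existing Proofs

The only earlier proof of Theorem 2 that we know of is the one in [1], which follows the standard SAA route [2], [3]. The present proof is simpler in three respects.

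First, the SAA convergence theorem is not needed. In [1], it gives the convergence of the optimal value and the minimizers for the first half, and a further argument transfers this to the reported bound. Chain (7) goes directly to the two outputs.

Second, the minimax decision needs no separate treatment. The reduction asserted in [1] is valid, but justifying it takes an additional argument. If $\mu^*<u(x^{\mathrm r})$, one shows that $x^{\mathrm r}$ is eventually abandoned, and if $\mu^*=u(x^{\mathrm r})$, one shows that it is optimal. The second inequality in (7) covers both situations.

Third, no general uniform law of large numbers is needed. Uniform approximation is still present, as (6), but it follows from a finite set of decisions and the tail bound already proved for Theorem 1. The textbook proof [3] also uses dominated convergence and a strong law for local oscillations, both of which (2) makes unnecessary. Our argument also treats the two halves identically, although the second is a moving block of the sample sequence.

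For Theorem 3, one explicit coupling replaces the reformulation theorem [4, Thm. 4.4] and the solution of the resulting program. The proof of Theorem 1 is the usual one, written out so that nothing is imported.

## V. Conclusions

For i.i.d. samples and a continuous cost on compact sets, the consistency of the Cho–Yang method follows from a scalar tail bound, a finite cover, and the chain (7). The same tail bound gives the finite-sample guarantee, which is strict except at decisions of constant cost. Distributional robustness follows by moving probability mass to the largest possible cost.
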